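# THE SHARPNESS OF CAPACITY FOR DECISION FUNCTIONS ON INDEPENDENT FEATURES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:**

Bitner asked whether Cover's capacity is meaningful for decision functions other than polynomials, and showed that it is for hyperboxes. We treat every class whose functions may ignore any feature, assuming independent, identically distributed features. Let $N$ and $D$ be large, with $\ln D\le N^{1/3}$ and $\ln N\le D^{1/3}$. If a random dichotomy of $N$ points in $D$ dimensions is achievable with probability at least a fixed $\varepsilon>0$, then this probability reaches $1-\varepsilon$ once $N$ is lowered by a fraction $O(1/\ln D)$ and $D$ is raised by a fraction $O(1/\ln N)$. Both orders are best possible. It follows that a capacity which tends to infinity and is at most $\exp(D^{o(1)})$ is a sharp threshold in $N$ alone, outside a set of dimensions of logarithmic density zero. Neither the bound on the growth nor the exceptional set can be removed.

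## Section 1. Introduction

Suppose each of $N$ objects is described by $D$ features and belongs to class A or class B. A set of decision functions *achieves* this dichotomy if one of its members labels all $N$ objects correctly. When the classes are assigned by tossing a coin, the chance of this event is the *dichotomization probability* $P(N,D)$. It tells us how much data the functions can fit when there is nothing to be learned.

Cover [1] computed $P(N,D)$ for polynomials of a given degree. As $N$ grows, it passes abruptly from nearly one to nearly zero, and he called the location of the drop the *capacity*. A single number describes the probability well only if the drop is abrupt. Bitner [2] therefore asked whether capacity is meaningful for other classes. Following the experiments in [3], he treated hyperboxes on independent features and found a sharp drop at about $4D/\ln 2D$.

Later answers have used the particular structure of the class. Xu [5] and Nakajima and Sun [6], following Talagrand [4], proved a sharp drop for perceptrons with weights $\pm1$. Altschuler [7] proved that the optimal margin is concentrated in a wide range of linear feasibility problems with Gaussian coefficients. Among general results, the theorem of Friedgut and Kalai [8] varies the bias of a fixed number of bits, so it does not address this question. The criterion of Friedgut and Bourgain [9], sharpened by Keevash, Lifshitz, Long and Minzer [10], does apply. It says that a gradual drop is caused by small sets of unusually harmful points. A separate argument is then needed to exclude such sets for the class at hand.

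In this paper we give an answer that uses no geometry. As in [2], the features are independent and identically distributed, but their distribution may be arbitrary. Our only structural requirement is that *a decision function may ignore any feature*. This holds for polynomials, hyperboxes, unions of $k$ hyperboxes, and decision trees with $k$ leaves. It holds for networks of any depth whose first layer is fully connected, with weights from any set containing 0. (It fails for weights $\pm1$, so we do not recover [5] and [6].)

We prove that, for an absolute constant $C$ and $0<\varepsilon\le1/2$,

$$P(N,D)\ge\varepsilon\quad\text{implies}\quad P(\lceil(1-u)N\rceil,\lfloor(1+v)D\rfloor)\ge1-\varepsilon,$$

provided the quantities

$$u=\frac{C\ln(1/\varepsilon)}{\min(\ln D,\,N^{1/3})},\qquad v=\frac{C\ln(1/\varepsilon)}{\min(\ln N,\,D^{1/3})}$$

are at most 1/2. The same holds for every property of a matrix with independent, identically distributed entries that survives the deletion of rows and the insertion of columns. Hyperboxes have a transition of relative width of order $1/\ln N$. Thus, when $N$ and $D$ are polynomially related, Bitner's example has the widest transition of all these classes, up to a constant factor.

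We then hold $D$ fixed, as Cover did. If the capacity tends to infinity and is at most $\exp(D^{o(1)})$, the drop in $N$ is sharp outside a set of dimensions of logarithmic density zero. If it tends to infinity and changes by a factor $1+o(1)$ whenever $D$ does, no dimensions need be excluded.

Section 2 gives the definitions and outlines the method. Sections 3 and 4 contain the supporting inequalities, from which the main theorems are derived in Section 5. Section 6 gives examples that limit any improvement, and Section 7 concludes.

## Section 2. Equations for the Change in the Probability

This section defines the classes we study, introduces the matrix problem to which they reduce, and sketches the proof.

**Notation:** $\|\cdot\|$ is the $L^2$ norm of a random variable. All events we mention, including achievability, are assumed measurable. Inequalities between conditional expectations hold almost surely.

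**Definition:** A *family* is a sequence $H_1,H_2,\dots$, where $H_D$ is a nonempty set of functions of $D$ features with values in {A, B}, subject to the following condition. If $h\in H_D$ and $1\le j\le D+1$, then the function of $D+1$ features which discards the $j$th and applies $h$ to the others is in $H_{D+1}$.

**Definition:** Fix a family and a probability distribution $\mu$ on any measurable space. Draw the $ND$ features of $N$ points independently from $\mu$, and choose their classes by independent fair coins. Then $P(N,D)$ is the probability that some $h\in H_D$ labels every point correctly. Let $N_\varepsilon(D)$ be the supremum of the $N$ with $P(N,D)\ge\varepsilon$. The *capacity* is $\operatorname{cap}(D)=N_{1/2}(D)$.

An achievable dichotomy remains achievable if a point is deleted or a feature is inserted. We isolate these two facts.

**Definition:** A *monotone property* is a function $f$ from matrices of all sizes to $\{0,1\}$ such that deleting a row never decreases $f$ and deleting a column never increases $f$. We write $Q(N,D)=E f(X)$, where $X$ is an $N\times D$ matrix of independent entries with a common distribution.

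Both $P$ and $Q$ are nonincreasing in $N$ and nondecreasing in $D$. Let $f^i$ be the value of $f$ after row $i$ of $X$ is deleted, and let $\tilde f^j$ be its value after column $j$ is deleted. The differences $f^i-f$ and $f-\tilde f^j$ take only the values 0 and 1. We can therefore define

$$\mathrm{ROW}=\sum_i\|f^i-f\|^2=N\,[Q(N-1,D)-Q(N,D)],\tag{2.1}$$

$$\mathrm{COL}=\sum_j\|f-\tilde f^j\|^2=D\,[Q(N,D)-Q(N,D-1)].\tag{2.2}$$

The function $1-f(X^{\mathsf T})$ is also a monotone property, which we call the *dual* of $f$. Passing to the dual exchanges the roles of rows and columns.

We must show that ROW and COL cannot both be small during the transition. Informally, the reason is as follows. If ROW is small, the variance of $f$ comes from rare, harmful sets of a few rows, as in [9]. If COL is also small, such a set must be partly recognizable from a few columns. But deleting those columns cannot make the set less harmful. So harmful sets would be common in the matrix that remains, and this would make the probability fall quickly with $N$.

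## Section 3. The Behavior of Functions of Low Degree

Here we prove four inequalities for bounded functions of independent random variables $Z_1,\dots,Z_n$. They are variants of the inequalities for "global" functions in [10]. We need them in particular forms, so we give full proofs.

Write $Z_S=(Z_i)_{i\in S}$, and let $E_i$ average over $Z_i$. We use the standard orthogonal decomposition [11, Section 8.3]

$$\varphi=\sum_S\varphi_S,\qquad \varphi_S=\prod_{i\in S}(1-E_i)\prod_{i\notin S}E_i\,\varphi .$$

The component $\varphi_S$ depends only on $Z_S$, and $E_i\varphi_S=0$ for $i\in S$. Also,

$$\sum_S|S|\,\|\varphi_S\|^2=\sum_i\|\varphi-E_i\varphi\|^2.\tag{3.1}$$

**Definition:** Let $\varphi^{\le d}=\sum_{|S|\le d}\varphi_S$. We say $\varphi$ has *degree at most* $d$ if $\varphi=\varphi^{\le d}$. For a set $T$ of indices, let

$$\psi_T(\varphi)=\Big(\sum_{S\supseteq T}E[\varphi_S^2\mid Z_T]\Big)^{1/2}.$$

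**Lemma 3.1:** $\displaystyle\psi_T(\varphi)^2\le2^{|T|}\sum_{U\subseteq T}E[\varphi^2\mid Z_U]$.

**Proof:** Distinct sets containing $T$ differ at an index outside $T$, so their components remain orthogonal given $Z_T$. Hence $\psi_T(\varphi)^2$ is the conditional mean square, given $Z_T$, of

$$\sum_{S\supseteq T}\varphi_S=\prod_{i\in T}(1-E_i)\varphi=\sum_{U\subseteq T}\pm\prod_{i\in T\setminus U}E_i\,\varphi .$$

Apply the Cauchy–Schwarz inequality to this sum of $2^{|T|}$ terms, and Jensen's inequality to each term. []

**Lemma 3.2:** Let $g$ and $g'$ have degree at most $d$, and suppose $\psi_T(\varphi)\le\kappa$ whenever $|T|\le d$. Then

$$|E(\varphi gg')|\le8^d\kappa\,\|g\|\,\|g'\|.$$

**Proof:** Two applications of Cauchy–Schwarz give, for a product of three measures,

$$\int|F_1(x,y)F_2(x,z)F_3(y,z)|\le\|F_1\|\,\|F_2\|\,\|F_3\|.\tag{3.2}$$

Expand $\varphi gg'$ into products of components. A product has mean zero if some index lies in exactly one of its three sets. The remaining products have the form

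$$\varphi_{T\cup I\cup J}\;g_{T\cup I\cup K}\;g'_{T\cup J\cup K},$$

where $T,I,J,K$ are disjoint and each has at most $d$ elements.

Fix $T$ and condition on $Z_T$. By (3.2), applied to $Z_I,Z_J,Z_K$, the conditional mean of such a product is at most the product of the three conditional $L^2$ norms in absolute value. Sum over $I,J,K$ and apply (3.2) again, now with counting measure. A given union $I\cup J$ arises from at most $2^{2d}$ pairs. A given union $I\cup K$ or $J\cup K$ with a nonzero component arises from at most $2^d$ pairs. The sum is therefore at most $4^d\psi_T(\varphi)\psi_T(g)\psi_T(g')$.

Finally,

$$\sum_TE\,\psi_T(g)^2=\sum_S2^{|S|}\|g_S\|^2\le2^d\|g\|^2,$$

and likewise for $g'$. One more use of Cauchy–Schwarz gives the result. []

The next lemma concerns events that stay rare when a few variables are revealed.

**Lemma 3.3:** Suppose an event $\Omega$ satisfies $\operatorname{Prob}(\Omega\mid Z_U)\le\gamma$ whenever $|U|\le d$. If $\varphi$ vanishes outside $\Omega$, then

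$$\|\varphi^{\le d}\|^2\le16^d\sqrt\gamma\,\|\varphi\|^2.$$

**Proof:** Let $g=\varphi^{\le d}$. Lemma 3.1 gives $\psi_T(1_\Omega)\le2^d\sqrt\gamma$ for $|T|\le d$. By Cauchy–Schwarz and Lemma 3.2,

$$\|g\|^4=(E\,\varphi1_\Omega g)^2\le\|\varphi\|^2\,E(1_\Omega g^2)\le16^d\sqrt\gamma\,\|\varphi\|^2\|g\|^2.\qquad[\,]$$

**Lemma 3.4:** Let $h$ take values in $\{0,1\}$, and let $\tau>0$. Let $G_S$ be the event that $E[h\mid Z_U]\le\tau$ for all $U\subseteq S$. Then

$$\sum_{|S|\le d}\|h_S1_{G_S}\|^2\le35^d\,\tau^{1/3}\,Eh.$$

**Proof:** Call the left side $W$. For $|S|\le d$ let $g_S$ be the $S$-component of $h_S1_{G_S}$, and let $g=\sum_{|S|\le d}g_S$. Orthogonality gives $E(hg)=W$ and $\|g\|^2\le W$.

If $U\subseteq S$, then $G_S\subseteq G_U$, and $G_U$ is determined by $Z_U$. So for $S\supseteq T$, Lemma 3.1 gives

$$E[g_S^2\mid Z_T]\le\psi_T(h_S1_{G_S})^2\le2^{|T|}\sum_{U\subseteq T}1_{G_U}E[h_S^2\mid Z_U].$$

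The same lemma gives $\psi_U(h)^2\le4^{|U|}\tau$ on $G_U$. Summing over $S$, we get

$$\psi_T(g)^2\le2^{|T|}\sum_{U\subseteq T}1_{G_U}\psi_U(h)^2\le10^{|T|}\tau.$$

Since $\psi_T(g)=0$ for $|T|>d$, we have $\psi_T(g)^2\le10^d\tau$ for every $T$.

The function $g^2$ has degree at most $2d$, so $E(hg^2)=E(g\cdot h^{\le2d}\cdot g)$. Apply Lemma 3.2 with $2d$ in place of $d$ and $g$ in place of $\varphi$. This yields

$$W^2\le Eh\cdot E(hg^2)\le(64\sqrt{10})^d\,\tau^{1/2}(Eh)^{3/2}\,W^{1/2}.$$

The lemma follows because $(64\sqrt{10})^{2/3}<35$. []

## Section 4. The Behavior of ROW and COL

We now apply Section 3 twice, once to the rows of $X$ and once to its columns.

Fix a monotone property $f$ and put $q=Q(N,D)$. Throughout this section $a$ and $b$ are integers with $1\le a<N$ and $1\le b<D$ such that

$$Q(N-a,D-b)-Q(N,D-b)\le e^{-24b},\tag{4.1}$$

$$Q(N-a,D)-Q(N-a,D-b)\le e^{-24a}.\tag{4.2}$$

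Passing to the dual exchanges $a$ with $b$, (4.1) with (4.2), and ROW with COL, and it preserves $q(1-q)$. We may therefore assume $a\le b$.

Let $\theta=e^{-14a}$. Adding (4.1) and (4.2) gives $Q(N-a,D)-Q(N,D-b)\le2e^{-24a}\le\theta/2$. Since $q$ lies between these two values,

$$q-\theta/2\le Q(N,D-b)\le Q(N-a,D)\le q+\theta/2.\tag{4.3}$$

Let $Z_i$ be the $i$th row of $X$, and let $f_R$ denote the components of $f(X)$ with respect to the rows.

**Definition:** For a set $R$ of at most $a$ rows, the event BAD($R$) occurs if $E[f\mid Z_U]<q-\theta$ for some $U\subseteq R$. Its complement is GOOD($R$).

**Lemma 4.1:** $\displaystyle\sum_{1\le|R|\le a}\|f_R1_{\mathrm{GOOD}(R)}\|^2\le\frac{\mathrm{ROW}}{2a}$.

**Proof:** Let $h^i=f^i-f$. If $i\in R$, then $f_R=-h^i_R$, because $f^i$ does not depend on row $i$.

Let $i\in R$ and $U\subseteq R$. The value $f^i$ is at most the value of $f$ after all the rows of $R$ are deleted. The latter is independent of $Z_U$ and has mean at most $Q(N-a,D)$. So on GOOD($R$), (4.3) gives

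$$E[h^i\mid Z_U]\le(q+\theta/2)-(q-\theta)\le2\theta.$$

Apply Lemma 3.4 to each $h^i$ with $d=a$ and $\tau=2\theta$, and sum over $i$. By (2.1), the left side of the lemma is at most $35^a(2\theta)^{1/3}\,\mathrm{ROW}$. Since $(2\theta)^{1/3}\le70^{-a}$ and $2^{-a}\le1/(2a)$, we are done. []

The next lemma is the central observation. It uses both kinds of monotonicity.

**Lemma 4.2:** If $|R|\le a$ and $J$ is a set of at most $b$ columns, then

$$\operatorname{Prob}(\mathrm{BAD}(R)\mid\text{the columns in }J)\le(4e^{-10})^b.$$

**Proof:** Choose $b$ columns that include $J$, and let $f'$ be the value of $f$ after they are deleted. For $U\subseteq R$, put

$$Y_U=Q(N-a,D-b)-E[f'\mid Z_U].$$

Deleting the rows of $U$ as well can only increase $f'$. The result is independent of $Z_U$ and has mean at most $Q(N-a,D-b)$. Hence $Y_U\ge0$. By (4.1), $EY_U\le e^{-24b}$.

Suppose $E[f\mid Z_U]<q-\theta$. Since $f'\le f$ and $Q(N-a,D-b)\ge q-\theta/2$, it follows that $Y_U>\theta/2$. But $Y_U$ is independent of the columns in $J$. By Markov's inequality and a sum over $U$, the conditional probability of BAD($R$) is at most

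$$2^a\cdot2e^{-24b}/\theta=2^{a+1}e^{14a-24b}\le(4e^{-10})^b.\qquad[\,]$$

**Theorem 4.1:** If (4.1) and (4.2) hold, then

$$q(1-q)\le4\left(\frac{\mathrm{ROW}}a+\frac{\mathrm{COL}}b\right).$$

**Proof:** Let $\Pi$ be the projection onto functions of degree at most $b$ with respect to the *columns*. Averaging over a row commutes with averaging over a column, so $\Pi$ commutes with taking row components.

The average of $f$ over a row or column is its best $L^2$ approximation that does not depend on that row or column. Therefore (2.1), (2.2) and (3.1) give

$$\sum_{|R|>a}\|f_R\|^2\le\frac{\mathrm{ROW}}a,\qquad\sum_R\|f_R-\Pi f_R\|^2=\|f-\Pi f\|^2\le\frac{\mathrm{COL}}b.$$

Since $q(1-q)=\sum_{R\ne\emptyset}\|f_R\|^2$, we obtain

$$q(1-q)\le\frac{\mathrm{ROW}}a+\frac{\mathrm{COL}}b+\sum_{1\le|R|\le a}\|\Pi f_R\|^2.\tag{4.4}$$

Lemma 4.2 allows us to apply Lemma 3.3 to the columns, with $d=b$ and $\Omega=\mathrm{BAD}(R)$. It gives

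$$\|\Pi(f_R1_{\mathrm{BAD}(R)})\|^2\le(32e^{-5})^b\|f_R\|^2\le\tfrac14\|f_R\|^2.$$

Hence $\|\Pi f_R\|^2\le\frac12\|f_R\|^2+2\|f_R1_{\mathrm{GOOD}(R)}\|^2$. By Lemma 4.1, the last sum in (4.4) is at most $q(1-q)/2+\mathrm{ROW}/a$. Rearranging proves the theorem. []

## Section 5. Proving that the Drop is Sharp

We first turn Theorem 4.1 into a threshold theorem for matrices, and then return to dichotomies. For $N,D\ge2$ let

$$\alpha=\min(\ln D,\,N^{1/3}),\qquad\beta=\min(\ln N,\,D^{1/3}).$$

**Theorem 5.1:** There is an absolute constant $C_0$ for which the following holds. Let $0<\varepsilon\le1/2$, and suppose $u=C_0\ln(1/\varepsilon)/\alpha$ and $v=C_0\ln(1/\varepsilon)/\beta$ are at most 1/2. Then for every monotone property and every distribution of the entries,

$$Q(N,D)\ge\varepsilon\quad\text{implies}\quad Q(\lceil(1-u)N\rceil,\lfloor(1+v)D\rfloor)\ge1-\varepsilon.$$

**Proof:** We take $C_0=60000$, making no attempt to optimize it. Let

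$$a=\lfloor\alpha/72\rfloor,\quad b=\lfloor\beta/72\rfloor,\quad r=\lfloor N/a\rfloor,\quad s=\lfloor D/b\rfloor,\quad t=\lceil200\ln(1/\varepsilon)\rceil.$$

The hypothesis forces $\alpha,\beta\ge72$, so $a\ge\alpha/144$ and $b\ge\beta/144$. Also $r\ge\max(a,N/(2a))$ and $s\ge\max(b,D/(2b))$.

For $0\le k\le t$ put

$$N_k=N-2kr,\qquad D_k=D+2ks,\qquad p_k=Q(N_k,D_k).$$

The sequence $p_k$ is nondecreasing. Since $t\le202\ln(1/\varepsilon)$, we have $N_t\ge(1-u)N$ and $D_t\le(1+v)D$. It is thus enough to show $p_t\ge1-\varepsilon$.

Fix $k<t$ and let $\Delta=p_{k+1}-p_k$. All values of $Q$ on the rectangle $[N_{k+1},N_k]\times[D_k,D_{k+1}]$ lie between $p_k$ and $p_{k+1}$. Choose integers $N'\in(N_k-r,N_k]$ and $D'\in(D_{k+1}-s,D_{k+1}]$ independently and uniformly. Then $(N',D')$ and $(N'-a,D'-b)$ lie in the rectangle.

We average three nonnegative quantities at $(N',D')$. In each case the sum telescopes.

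1. The mean of $\mathrm{ROW}/a+\mathrm{COL}/b$ is at most $\dfrac{N\Delta}{ra}+\dfrac{3D\Delta}{2sb}\le5\Delta$.
2. The mean of the left side of (4.1) is at most $a/r\le2a^2/N\le N^{-1/3}/4\le e^{-24b}/4$.
3. The mean of the left side of (4.2) is at most $b/s\le2b^2/D\le D^{-1/3}/4\le e^{-24a}/4$.

By Markov's inequality, some pair $(N',D')$ satisfies (4.1), (4.2) and $\mathrm{ROW}/a+\mathrm{COL}/b\le20\Delta$. Theorem 4.1 at this pair gives

$$p_k(1-p_{k+1})\le80\Delta.$$

Suppose $p_t<1-\varepsilon$. Then the odds $\omega_k=p_k/(1-p_k)$ are positive and finite, and

$$\frac{\omega_{k+1}}{\omega_k}=1+\frac{\Delta}{p_k(1-p_{k+1})}\ge\frac{81}{80}>e^{1/100}.$$

Hence $\omega_t/\omega_0>\varepsilon^{-2}$. This is impossible, because $\omega_0>\varepsilon$ and $\omega_t<1/\varepsilon$. []

**Theorem 5.2:** There is an absolute constant $C$ for which the following holds. Let $0<\varepsilon\le1/2$, and suppose $u=C\ln(1/\varepsilon)/\alpha$ and $v=C\ln(1/\varepsilon)/\beta$ are at most 1/2. Then for every family and every $\mu$,

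$$P(N,D)\ge\varepsilon\quad\text{implies}\quad P(\lceil(1-u)N\rceil,\lfloor(1+v)D\rfloor)\ge1-\varepsilon.$$

**Proof:** Take $C=40C_0$ and $\eta=u/10$. Given $M$ points of each class, form the $M\times D$ matrix whose $(i,j)$ entry is the pair of $j$th features of the $i$th A and the $i$th B. Its entries are independent and identically distributed, and achievability is a monotone property of it. Let $Q(M,D)$ be the probability of this property.

Among $n\ge N/2$ randomly labeled points, both class sizes lie between $(1-\eta)n/2$ and $(1+\eta)n/2$, except with probability at most

$$2e^{-\eta^2N/4}\le2\varepsilon^3\le\varepsilon/2.$$

Here we used Hoeffding's inequality and $\eta\ge4C_0\ln(1/\varepsilon)N^{-1/3}$. It follows that $Q(M,D)\ge\varepsilon/2$ for $M=\lceil(1-\eta)N/2\rceil$.

Replacing $N$ by $M$ reduces $\alpha$ and $\beta$ by at most a factor of 2, and $\ln(2/\varepsilon)\le2\ln(1/\varepsilon)$. Theorem 5.1 therefore gives $Q(M',D')\ge1-\varepsilon/2$ for $M'=\lceil(1-\eta)M\rceil$ and $D'=\lfloor(1+v)D\rfloor$.

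Finally, $N'=\lceil(1-u)N\rceil$ lies between $N/2$ and $(1-9\eta)N$. Hence $(1+\eta)N'/2\le(1-\eta)^2N/2\le M'$, and so $P(N',D')\ge Q(M',D')-\varepsilon/2\ge1-\varepsilon$. []

**Remark:** The proof is unchanged if the features of class A and of class B are drawn from two different distributions.

Our first consequence turns an estimate that holds with positive probability into one that holds with probability approaching one.

**Corollary 5.1:** Let $g$ be an integer-valued function such that $g(D)\to\infty$, and $g(D')/g(D)\to1$ whenever $D\to\infty$ and $D'/D\to1$. Let $0<\delta<1$.

(a) If $\liminf P(g(D),D)>0$, then $P(\lfloor(1-\delta)g(D)\rfloor,D)\to1$.

(b) If $\limsup P(g(D),D)<1$, then $P(\lceil(1+\delta)g(D)\rceil,D)\to0$.

In particular, if $\operatorname{cap}$ satisfies the conditions on $g$, the drop at $\operatorname{cap}(D)$ is sharp as $D\to\infty$ through all dimensions.

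**Proof:** Fix a small $\varepsilon>0$. In Theorem 5.2, $u$ and $v$ tend to 0 whenever $N$ and $D$ both tend to infinity.

For (a), apply the theorem at $(g(D'),D')$, where $D'=(1-o(1))D$ is chosen so that $(1+v)D'\le D$. For large $D$ we have $(1-u)g(D')\ge(1-\delta)g(D)$, so the probability in question is at least $1-\varepsilon$.

For (b), suppose the probability in question is at least $\varepsilon$ infinitely often. The theorem then gives $P(g(D'),D')\ge1-\varepsilon$ for infinitely many $D'=(1+o(1))D$. For small $\varepsilon$ this contradicts the hypothesis.

For the last statement, use $g=\operatorname{cap}$ in (a) and $g=\operatorname{cap}+1$ in (b). []

We now drop the assumption that the capacity varies regularly.

**Definition:** Fix $0<\varepsilon<1/2$ and $\delta>0$. A dimension $D$ is *exceptional* if $N_\varepsilon(D)>(1+\delta)N_{1-\varepsilon}(D)$. A set of dimensions has *logarithmic density zero* if the sum of $1/D$ over its members $D\le V$ is $o(\ln V)$.

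**Theorem 5.3:** Suppose $\operatorname{cap}(D)\to\infty$ and $\operatorname{cap}(D)\le\exp(D^{1/4})$ for large $D$. Then the following hold as $V\to\infty$.

(a) The sum of $1/D$ over exceptional $D\le V$ is $O(\ln\ln\operatorname{cap}(2V))$. Hence if $\operatorname{cap}(D)\le\exp(D^{o(1)})$, the exceptional dimensions have logarithmic density zero.

(b) If $\operatorname{cap}(2D)=O(\operatorname{cap}(D))$, the number of exceptional dimensions in $[V,2V]$ is $O(V/\ln\operatorname{cap}(V))$.

**Proof:** Disjoint sets of points are independent, so $P(N+N',D)\le P(N,D)P(N',D)$. Therefore $\operatorname{cap}(D)\le N_\varepsilon(D)=O(\operatorname{cap}(D))$.

For large $D$, apply Theorem 5.2 with $N=N_\varepsilon(D)$. Then $u=o(1)$ and $v=C_1/\ln N_\varepsilon(D)$, where $C_1=C\ln(1/\varepsilon)$. With $D^*=\lfloor(1+v)D\rfloor\le2D$, we get

$$N_{1-\varepsilon}(D^*)\ge(1-u)N_\varepsilon(D).\tag{5.1}$$

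Let $L(D)=\ln N_{1-\varepsilon}(D)$. This function is nondecreasing, and by (5.1), for large $D$,

$$\ln\operatorname{cap}(\lfloor D/2\rfloor)-\ln2\le L(D)\le\ln\operatorname{cap}(D).\tag{5.2}$$

If $D$ is large and exceptional, (5.1) gives $L(D^*)\ge L(D)+\delta'$, where $\delta'=\frac12\ln(1+\delta)$. Then $D^*>D$, and

$$\sum_{D\le m<D^*}\frac1m\le v\le\frac{C_1}{L(D)}\le\frac{2C_1}{\delta'}\big(\ln L(D^*)-\ln L(D)\big).$$

For large $U$, cover the exceptional dimensions in $[U,V]$ by disjoint intervals $[D,D^*)$, starting each interval at the least exceptional dimension not yet covered. Adding the bounds above gives

$$\sum_{\substack{U\le D\le V\\ D\text{ exceptional}}}\frac1D\le\frac{2C_1}{\delta'}\ln\frac{L(2V)}{L(U)}.\tag{5.3}$$

Part (a) follows from (5.2) and (5.3) with $U$ fixed.

Under the hypothesis of (b), (5.2) shows that $L(V)$ and $L(4V)$ both equal $\ln\operatorname{cap}(V)+O(1)$. So (5.3) for the interval $[V,2V]$ is $O(1/\ln\operatorname{cap}(V))$. Each exceptional dimension contributes at least $1/(2V)$, which proves (b). []

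**Remark:** When $\operatorname{cap}(D)\le\exp(D^{o(1)})$, one set serves for all $\varepsilon$ and $\delta$. The exceptional sets $\mathcal E_k$ for $\varepsilon=\delta=1/k$ increase with $k$. If $V_k$ grows fast enough, the union of the sets $\mathcal E_k\cap[V_k,V_{k+1})$ has logarithmic density zero, and the drop is sharp as $D\to\infty$ outside it.

**Remark:** By Sauer's lemma [12], a class of Vapnik–Chervonenkis dimension $d$ has capacity at most $2d+1$. So for every family of polynomial VC dimension and unbounded capacity, the sum in (a) is $O(\ln\ln V)$. By this measure the exceptional dimensions are, up to a constant factor, no more frequent than the primes.

## Section 6. Hyperboxes and Other Extreme Cases

We first determine the width of the transition for hyperboxes. This is a routine refinement of the calculation in [2]. We require the box to contain the class A points. We also allow infinite sides, which changes no achievable dichotomy and makes the hyperboxes a family.

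**Lemma 6.1:** Let $\mu$ be a continuous distribution on the line. If $N\to\infty$ and $4D/N-\ln(N/2)\to x$, then for hyperboxes $P(N,D)\to\exp(-e^{-x})$.

**Proof:** Only the order of the coordinates matters, so we may take $\mu$ uniform on $[0,1]$. With probability approaching one, the number of class A points is $n=N/2+O(N^{2/3})$.

Their range in one dimension has the Beta$(n-1,2)$ distribution. Its negative logarithm has mean $1/(n-1)+1/n$ and variance $1/(n-1)^2+1/n^2$. So if $w$ is the volume of their bounding box, then $-\ln w$ has conditional mean $\ln(N/2)+x+o(1)$ and conditional variance $o(1)$.

Thus $(N-n)w\to e^{-x}$ in probability. The result follows from $P(N,D)=E(1-w)^{N-n}$. []

Lowering $N$ and raising $D$ by a fraction $t/\ln N$ changes $x$ by $2t$. To take the limiting probability from 1/2 to $1-\varepsilon$ we therefore need $t\ge\frac12\ln(1/\varepsilon)-O(1)$. Here $\ln D\sim\ln N$, so hyperboxes match Theorem 5.2 up to the constant.

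Next we show that each of the two fractions is needed separately, even if the other is allowed to be 1/2. The examples are forms of the "tribes" function of Ben-Or and Linial [13].

**Theorem 6.1:** Let $N\ge8$, $\ln D\le N^{1/3}$ and $1/D\le\varepsilon\le1/16$. Suppose the implication in Theorem 5.2 holds for every family and every $\mu$, with some numbers $u,v\in[0,1/2]$. Then

$$v\ge\frac{\ln(1/\varepsilon)}{4\ln N}\qquad\text{and}\qquad u\ge\frac{\ln(1/\varepsilon)}{8\ln D}.$$

**Proof:** Let $N'=\lceil(1-u)N\rceil$ and $D'=\lfloor(1+v)D\rfloor$.

First let the features be exponential with mean 1. Take the functions that equal A exactly on a finite union of hyperplanes $x_j=z$ with $z\le\lambda$. Almost surely, a dichotomy is achievable just when every class A point has a coordinate at most $\lambda$. Hence

$$P(N,D)=(1-e^{-\lambda D}/2)^N.\tag{6.1}$$

With $\lambda=(\ln N)/D$ we have $P(N,D)\ge1/2$ and $P(N',D')\le\exp(-N^{-v}/4)$. Since $1-\varepsilon\ge e^{-2\varepsilon}$, this forces $N^v\ge1/(8\varepsilon)$.

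Now let the features be uniform on $[0,1]$. Define $\eta$ by $(1-\eta)^N=2\varepsilon/D$; the hypotheses give $\eta<1/2$. Take the functions of a single coordinate that equal A on $[0,\eta]$ and B on $[1-\eta,1]$, and are unrestricted in between. Each coordinate independently achieves a dichotomy of $n$ points with probability $(1-\eta)^n$. So $P(N,D)\ge1-e^{-2\varepsilon}\ge\varepsilon$, while

$$P(N',D')\le2D(2\varepsilon/D)^{1-u}\le4\varepsilon D^{2u}.$$

This forces $D^{2u}\ge1/(8\varepsilon)$. Both claims follow from $\ln(1/(8\varepsilon))\ge\frac14\ln(1/\varepsilon)$. []

Finally, exceptional dimensions do occur. In the next theorem we take $\varepsilon=1/4$ and $\delta=1$.

**Theorem 6.2:** For exponentially distributed features, there are families with $\operatorname{cap}(D)\to\infty$ of each of the following kinds.

(a) $\operatorname{cap}(D)\le4D$ for large $D$, and the sum of $1/D$ over exceptional $D\le V$ has order $\ln\ln V$.

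(b) For any given $0<\gamma\le1$, $\operatorname{cap}(D)\le\exp(D^\gamma)$ for large $D$, and that sum has order $\ln V$.

**Proof:** Let $M_k=\exp(4^k)$. Take a positive sequence with $T_{k+1}\ge8T_k$, and put $\lambda_k=4^k/T_k$. The family consists of the functions which, for some $k$, equal A exactly on a union of at most $M_k$ hyperplanes $x_j=z$ with $z\le\lambda_k$.

Let $F_k$ be the event that every class A point has a coordinate at most $\lambda_k$. Its probability is given by (6.1), and $F_{k+1}\subseteq F_k$. Almost surely, the dichotomy is achievable just when, for some $k$, $F_k$ occurs and class A has at most $M_k$ points.

Suppose $D\le T_k$ and $N=\lceil4M_k\rceil$. As $k\to\infty$, class A has more than $M_k$ points with probability approaching one. Also $\operatorname{Prob}(F_{k+1})\to0$, since $e^{-\lambda_{k+1}D}\ge M_k^{-1/2}$. So for large $k$,

$$\operatorname{cap}(D)\le4M_k\quad\text{whenever }D\le T_k.\tag{6.2}$$

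Now suppose $T_k/2\le D\le3T_k/4$, and let $n=e^{\lambda_kD}$. Then $M_{k-1}^2\le n\le M_k^{3/4}$. For fixed $c>0$ and $N=\lfloor cn\rfloor$, the size of class A lies in $(M_{k-1},M_k]$ with probability approaching one. Hence

$$P(N,D)=\operatorname{Prob}(F_k)+o(1)\to e^{-c/2}.$$

Taking $c=1$ shows that the capacity tends to infinity. Taking $c=2$ and $c=2/3$ gives $N_{1/4}(D)\ge\lfloor2n\rfloor$ and $N_{3/4}(D)<2n/3$. So for large $k$ all these $D$ are exceptional, and they contribute $\ln(3/2)+o(1)$ to the sum.

For (a), take $T_k=M_{k+1}$. If $T_{k-1}<D\le T_k$, then (6.2) gives $\operatorname{cap}(D)\le4D$. The number of $k$ with $T_k\le V$ has order $\ln\ln V$, and Theorem 5.3 gives the matching upper bound on the sum.

For (b), take $T_k=4^{2k/\gamma}$. Now (6.2) gives $\operatorname{cap}(D)\le4\exp(4D^{\gamma/2})$ for large $D$. The number of $k$ with $T_k\le V$ has order $\ln V$. []

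## Section 7. Conclusion

Cover and Bitner each found a sharp drop by calculating the dichotomization probability of one kind of figure. For independent, identically distributed features, we have shown that a sharp transition in the pair $(N,D)$ needs only two facts: removing a point cannot hurt, and adding a feature cannot hurt. When $\ln D\le N^{1/3}$ and $\ln N\le D^{1/3}$, the largest possible relative widths have order $1/\ln D$ in the number of points and $1/\ln N$ in the number of dimensions.

For fixed $D$, this makes capacity meaningful for every family whose capacity is unbounded and at most $\exp(D^{o(1)})$, outside a set of dimensions of logarithmic density zero. Theorem 6.2 shows that neither the growth bound nor the exceptional set can be dispensed with.

The method does not locate the capacity, and its constant is far too large for numerical use. It also leaves open whether particular families, such as decision trees or networks with ternary weights, have only finitely many exceptional dimensions. By Corollary 5.1, it would suffice to show that their capacities change by a factor $1+o(1)$ whenever the dimension does.
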